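\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}

\title[Compressed sampling via Kraft inequalities]
{Sequential compressed sampling via Kraft inequalities for supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aldroubi, Wang and Zarringhalam bounded by $s\log n+2s$ the expected number of
binary samples needed to determine a random $s$-sparse vector in $\R^n$. For
continuously distributed amplitudes we lower this bound to
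$\max\{s,\log n\}+O(1)$, with polynomial time reconstruction. This is optimal up
to the additive constant. We then determine the optimal expected cost for every
prior on the support, within $3\sqrt{\log s}+O(1)$ samples, by a system of Kraft
inequalities, and we show that the order of this error term is exact. For signals
that are only assumed to have no cancellation we obtain the bound $H+s+4$, where
$H$ is the entropy of the support.
\end{abstract}

\maketitle

\section{Introduction}

Let $x\in\R^n$ be an unknown vector with at most $s$ nonzero components. We may
ask for samples $\langle a,x\rangle$, where the sampling vectors $a$ have entries
$0$ and $1$ and each may depend on the samples already seen. If $x$ is an instance
of a random vector $X$ whose support has a known law $P$, how many samples are
needed, on average, to determine $x$ exactly?

Aldroubi, Wang and Zarringhalam \cite{AWZ08} approached this question with Huffman
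trees. Their algorithm locates the nonzero components one after another, and their
main result (Theorem 3.6 and Corollary 3.7 there) bounds its expected cost by
$s\log n+2s$. Optimality is considered for $s=1$ only. They assume that nonzero
components do not cancel, and they motivate this assumption by amplitudes whose
laws have no atoms.

The same samples are studied in the literature on coin weighing. For arbitrary real
amplitudes $O(s\log n/\log s)$ of them suffice \cite{CK08,BM10}, and, following
\cite{BM12}, Choi \cite{Cho13} attained this order with a randomized polynomial
time algorithm. This is the best bound known to us that covers all $n$ and $s$.
Verification decoding \cite{SBB06,ZP12} makes use of continuous amplitudes by
looking for samples that vanish or coincide. With Gaussian sampling vectors $s+1$
samples are enough, and Malioutov, Sanghavi and Willsky \cite[Section IV]{MSW10}
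suggested on heuristic grounds that random sign vectors behave similarly once there
are more than about $2\log n$ of them.

Priors on the support have been treated mostly in group testing, see
\cite{KJP14,LCHKJ14} for independent components and \cite{NSS24} for arbitrary
correlations. The bounds there are expressed through the entropy $H(P)$ and the
mean sparsity. We shall see that these two numbers do not determine the cost of our
problem, even up to a constant factor.

Our approach is to search for all the nonzero components at once. If the amplitudes
have a density, they are almost surely linearly independent over $\mathbb Q$. We
call such signals \emph{generic}. For them we obtain, in polynomial time and without
knowing $s$ or $P$, the expected cost
\begin{equation}\label{intro1}
\max\{s,\log n\}+C,
\end{equation}
where $C$ is an absolute constant. The uniform prior requires
$\max\{s,\log (n/e)\}$ samples. Our main result concerns an arbitrary prior. We
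define a number $K(P)$ by a convex program, which for $s=1$ is the usual
minimization of the mean code length under Kraft's inequality, and we prove that the
optimal expected cost $L(P)$ satisfies
\begin{equation}\label{intro2}
K(P)\le L(P)\le K(P)+3\sqrt{\log s}+C .
\end{equation}
For all large $s$ we also construct a prior with
$L(P)\ge K(P)+\frac13\sqrt{\log s}$. Genericity is stronger than the absence of
cancellation, and \eqref{intro1} is false under the latter assumption alone. Under
that assumption we prove the bound $H(P)+s+4\le s\log(en/s)+s+4$.

Several ingredients come from earlier work. Finding a support by testing which
columns lie in an observed subspace goes back to \cite{MK90,FB96}. We compute the
subspace with the integer relation algorithm of \cite{HJLS89}; integer relations
were applied to regression in \cite{GKZ21}. We rely on the theorem of Odlyzko
\cite{Odl88} and of Kahn, Koml\'os and Szemer\'edi \cite{KKS95} on spans of random
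sign vectors, and results of this type were used to identify binary factors in
\cite{SHL13}. The bound \eqref{intro1} follows rather quickly once these tools are
combined. Our Kraft inequalities are modeled on the Slepian--Wolf conditions
\cite{SW73}, and the upper bound in \eqref{intro2} begins with incremental random
binning, as in \cite{Koz15}. The extremal prior is inspired by pointer chasing
\cite{NW93}.

Section \ref{NP} fixes the notation and lists the results that we quote. The Kraft
inequalities and the sampling vectors are introduced in Sections \ref{th1} and
\ref{th2}. We prove \eqref{intro1} in Section \ref{th3}, \eqref{intro2} in Section
\ref{th4}, and the entropy bound in Section \ref{th5}. Section \ref{EX} contains the
examples that establish sharpness.

\section{Notation and preliminaries}\label{NP}

Logarithms are to the base $2$. The letter $C$ denotes an absolute constant whose
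value may change, and implied constants are absolute.

\subsection{Sparse random vectors}
\begin{enumerate}
\item We put $\Omega=\{1,\dots,n\}$, $P_S=\Pr\{\supp X=S\}$,
$\F=\{S\subset\Omega:P_S>0\}$ and $H(P)=\sum_{S\in\F}P_S\log(1/P_S)$. The prior $P$
is \emph{$s$-sparse} if $|S|\le s$ for all $S\in\F$.

\item A signal $x$ has \emph{no cancellation} if $\sum_{i\in\Lambda}x_i\ne0$ for
every nonempty $\Lambda\subset\supp x$. It is \emph{generic} if its nonzero
components are linearly independent over $\mathbb Q$.

\item If, given the support, the nonzero components of $X$ have a joint density, or
are independent and have no atoms, then $X$ is almost surely generic. Indeed, only
countably many hyperplanes have to be avoided.

\item In the \emph{reference model} for $P$ the support has law $P$ and, given the
support, the nonzero components are independent and uniform on $[0,1]$. Any other
fixed density would serve equally well in our proofs.
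\end{enumerate}

\subsection{Sampling schemes}
\begin{enumerate}
\item A \emph{scheme} is a measurable, possibly randomized, procedure that
adaptively chooses $a_1,a_2,\ldots\in\{0,1\}^n$, observes $\langle a_m,x\rangle$,
and returns a vector when it stops. Its cost $\tau(x)$ is the total number of
samples, including any that serve to read the amplitudes.

\item $L(P)$ is the infimum of $\E\tau(X)$ over the schemes that return $X$ almost
surely in the reference model. Our upper bounds hold for each generic signal
separately, so they apply to every law of the amplitudes that makes $X$ generic.
\end{enumerate}

\subsection{Other notations and known results}\label{ON}
\begin{enumerate}
\item $\chi_T$ is the characteristic vector of $T$. For a sequence $c$, the vector
of its first $m$ terms is written $c^m$. We put $Q_m=\{b\in\{0,1\}^m:b_1=1\}$, and
we call a subspace $V\subset\R^m$ \emph{clean} if $V\cap Q_m$ is a basis of $V$.

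\item\label{cube} An affine subspace of dimension $j$ contains at most $2^j$ points
of $\{0,1\}^m$, since its points are determined by some $j$ coordinates.

\item\label{KKS} (\cite[Corollary 4]{KKS95}, extending \cite{Odl88}.) There is an
integer $C_0\ge1$ with the following property. If $p\le m-C_0$ and $v_1,\dots,v_p$
are independent and uniform in $\{\pm1\}^m$, then their span contains a sign vector
other than $\pm v_1,\dots,\pm v_p$ with probability $O(m^3(3/4)^m)$.

\item\label{HJLS} (\cite{HJLS89}.) Given $z\in\R^d$ and $k\ge1$, one can find a
nonzero integer vector orthogonal to $z$, or else certify that there is none of
length less than $2^k$, in $O(d^3(d+k))$ operations. Here arithmetic, comparison and
rounding of real numbers have unit cost. Our running times refer to this model.

\item Since $2^f\le1+f$ for $f\in[0,1]$, we have
\begin{equation}\label{tail}
\sum_{m\ge0}\min\{1,2^{u-m}\}\le u+2\qquad(u\ge0).
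\end{equation}
\end{enumerate}

\section{Theory}

\subsection{Kraft inequalities for supports}\label{th1}
We call a function $\ell:\F\to\R$ \emph{admissible} if $\ell(S)\ge|S|$ for all
$S\in\F$ and
\begin{equation}\label{kraft}
\sum_{S\in\F,\ S\supset R,\ |S\setminus R|=k} k!\,2^{-k\ell(S)}\le1
\qquad\text{for all }R\subset\Omega,\ k\ge1 .
\end{equation}
The admissible functions form a closed convex set. It contains
$\ell(S)=\max\{|S|,\log n\}$, because $k!\binom nk\le n^k$. We define
\[
K(P)=\min\Big\{\sum_{S\in\F}P_S\,\ell(S):\ \ell\text{ is admissible}\Big\}.
\]

\begin{example}
If $\F$ consists of singletons, the only nonempty sum in \eqref{kraft} has
$R=\emptyset$ and $k=1$. It gives the classical inequality of Kraft, and
$H(P)\le K(P)\le H(P)+1$.
\end{example}

\begin{theorem}\label{lower}
Suppose that a scheme with finite expected cost returns $X$ almost surely in the
reference model. Then $\ell(S)=\E[\tau(X)\mid\supp X=S]$ is admissible. In
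particular $L(P)\ge K(P)$.
\end{theorem}

\begin{proof}
Fix $S\in\F$, the random choices of the scheme, and a binary matrix $A$ with fewer
than $|S|$ rows. There is a nonzero $h\in\R^S$ with $Ah=0$. Consider the signals in
$\R^S$ on which the scheme uses exactly the rows of $A$ and answers correctly. Each
line parallel to $h$ contains at most one of them, so they form a null set. As there
are finitely many such matrices, $\ell(S)\ge|S|$.

Now fix $R$ and $k$. Draw independent uniform amplitudes $u_i$, $i\in R$, and
$v_1,\dots,v_k$. For each injection $\pi:\{1,\dots,k\}\to\Omega\setminus R$ whose
image together with $R$ forms a set $S_\pi\in\F$, let $x^\pi$ have the value $u_i$
at $i\in R$, the value $v_j$ at $\pi(j)$, and zeros elsewhere. Almost surely these
signals are distinct and are all returned correctly. With the amplitudes and the
random choices fixed, any sample takes at most $2^k$ values on them. Hence they end
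at distinct leaves of a tree in which every node has at most $2^k$ children, and the
classical Kraft inequality \cite{CT91} gives $\sum_\pi2^{-k\tau(x^\pi)}\le1$. Take
expectations. By convexity $\E\,2^{-k\tau(x^\pi)}\ge2^{-k\ell(S_\pi)}$, and each set
in \eqref{kraft} arises from $k!$ injections.
\end{proof}

\subsection{Sampling vectors}\label{th2}
We attach to each $i\in\Omega$ an infinite binary string $c_i$ beginning with $1$,
and we let $a_m(i)$ be the $m$-th digit of $c_i$. We speak of $m$ as the
\emph{time}. If $x$ has support $S$ and $y_m=\langle a_m,x\rangle$, then
\[
y^m=\sum_{i\in S}x_ic_i^m,\qquad y_1=\sum_{i\in S}x_i .
\]
Let $V_m\subset\R^m$ be the orthogonal complement of
$\{b\in\mathbb Z^m:\langle b,y^m\rangle=0\}$. It is determined by the samples.

\begin{lemma}\label{span}
If $x$ is generic, then $V_m=\operatorname{span}\{c_i^m:i\in S\}$.
\end{lemma}

\begin{proof}
For $b\in\mathbb Z^m$, the number
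$\langle b,y^m\rangle=\sum_{i\in S}x_i\langle b,c_i^m\rangle$ vanishes exactly when
all the integers $\langle b,c_i^m\rangle$, $i\in S$, vanish. The orthogonal
complement of a family of integer vectors is spanned by its integer points.
\end{proof}

For generic $x\ne0$, let $M$ be the first time at which $V_m$ is clean and has
dimension $|S|$. Then
\begin{equation}\label{afterM}
\dim V_m=|S|\quad\text{and}\quad V_m\cap Q_m=\{c_i^m:i\in S\}
\qquad\text{for all }m\ge M.
\end{equation}
This is clear for $m=M$. It follows for $m>M$ because the coordinate projection
$V_m\to V_M$ is onto, hence injective.

Let $\nu$ be the law of a string consisting of $1$ followed by independent fair
bits.

\begin{lemma}\label{clean}
There is an absolute constant $C_1$ such that, if $1\le p\le m-C_0$ and
$c_1,\dots,c_p$ are independent with law $\nu$, then $c_1^m,\dots,c_p^m$ span a
clean subspace of dimension $p$ with probability at least $1-C_1(4/5)^m$.
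\end{lemma}

\begin{proof}
It suffices that the vectors be distinct and that, for each $j\le p$, the span of
the first $j$ contain no further point of $Q_m$. The linear automorphism
$b\mapsto2b-b_1(1,\dots,1)$ maps $Q_m$ onto the sign vectors with first entry $1$,
and multiplying vectors by random signs does not change their span. By Section
\ref{ON}(\ref{KKS}), the probability of failure is therefore at most
$m^22^{-m}+O(m^4(3/4)^m)$.
\end{proof}

\subsection{Determination of a sparse vector using a prefix code}\label{th3}
Let $\lambda_1,\dots,\lambda_n$ be integers with $\sum_i2^{-\lambda_i}\le1$, for
instance the word lengths of a Huffman code. We draw the strings in order of
nondecreasing $\lambda_i$. The string $c_i$ has law $\nu$ conditioned on
$c_i^{\lambda_j+4}\ne c_j^{\lambda_j+4}$ for all earlier $j$. The excluded strings
have $\nu$-measure at most $\sum_j2^{-\lambda_j-3}\le1/8$. Thus:
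\begin{enumerate}
\item[(a)] given the earlier strings, the law of $c_i$ is at most $\frac87\nu$;
\item[(b)] for $i\neq j$, the strings $c_i$ and $c_j$ differ within their first
$\min\{\lambda_i,\lambda_j\}+4$ digits.
\end{enumerate}

\begin{algo}\label{alg1}
For $m=1,2,\dots$:
\begin{enumerate}
\item Take the sample $y_m$ and put $T=\{i\in\Omega:c_i^m\in V_m\}$.
\item If $|T|=\dim V_m$, output the vector $z$ supported in $T$ with
$\sum_{i\in T}z_ic_i^m=y^m$, and stop.
\end{enumerate}
\end{algo}

\begin{remark}\label{rem1}
Let $x\ne0$ be generic with support $S$, and let $r=|S|$.
\begin{enumerate}
\item[(i)] By Lemma \ref{span}, $S\subset T$ and the vectors $c_i^m$, $i\in T$, span
$V_m$. When the algorithm stops they are independent, so $z=x$. The zero signal is
returned after one sample.

\item[(ii)] Each sample is processed in $O(r^4\log(2r)+nr)$ operations. To see this,
keep a maximal rationally independent family of past samples, say of size $d\le r$.
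If the new sample depends on them, the corresponding $d+1$ sampling vectors,
restricted to $S$, satisfy a relation whose coefficients are minors of absolute
value at most $d!$. Section \ref{ON}(\ref{HJLS}) therefore decides whether there is
a dependence and finds it. The relations found form a basis of $V_m^\perp$, and $T$
is updated by testing each string against the newest one.
\end{enumerate}
\end{remark}

\begin{theorem}\label{prefix}
For every generic $x\ne0$ with support $S$, Algorithm \ref{alg1} returns $x$, and
\[
\E\tau(x)\le\max\Big\{|S|,\ \max_{i\in S}\lambda_i\Big\}+C .
\]
It also satisfies the explicit bound $\E\tau(x)\le|S|+\log n+4$.
\end{theorem}

\begin{proof}
Put $r=|S|$ and $\lambda=\max_{i\in S}\lambda_i$. If $m\ge\max\{M,\lambda+4\}$, then
\eqref{afterM} and (b) give $T=S$, so that $\tau\le\max\{M,\lambda+4\}$. By (a), the
joint law of $(c_i)_{i\in S}$ is at most $(8/7)^r\nu^{\otimes r}$. For $m\ge r+C_0$,
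Lemma \ref{clean} yields
\[
\Pr\{M>m\}\le(8/7)^rC_1(4/5)^m\le C_1(32/35)^m .
\]
Summing over $m$, we get $\E(M-r-C_0)_+\le12C_1$, which proves the first bound.

For the second, reveal the strings of a set $U$ in the order in which they were
drawn. By Section \ref{ON}(\ref{cube}), the span of $j$ points of $Q_m$ contains at
most $2^{j-1}$ of the $2^{m-1}$ points of $Q_m$. So the vectors $c_i^m$, $i\in U$,
are dependent with probability at most
$\frac87\sum_{1\le j<|U|}2^{j-m}\le\frac872^{|U|-m}$. If $\tau>m$, this happens for
$U=S$ or for $U=S\cup\{i\}$ with some $i\notin S$. Hence
$\Pr\{\tau>m\}\le n2^{r+2-m}$, and \eqref{tail} applies.
\end{proof}

The cost of Algorithm \ref{alg1} on a generic signal depends only on the strings and
on the support. For a given $P$ we may therefore fix the strings without increasing
the mean cost. Taking $\lambda_i=\lceil\log n\rceil$, we obtain

\begin{corollary}\label{universal}
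Every $s$-sparse random vector in $\R^n$ that is almost surely generic can be
determined with at most $\max\{s,\log n\}+C$ binary samples on average. This is
achieved in expected polynomial time by a randomized scheme that depends on $n$
only. It is also achieved by a deterministic scheme that depends on $P$.
\end{corollary}

\subsection{Algorithm for an arbitrary prior}\label{th4}
From now on the strings $c_i$ are independent with law $\nu$. Fix an admissible
function $\ell$ and a linear order on $\F$, and put
\[
t(r)=C_0+5+\big\lceil\sqrt{\log r}\,\big\rceil .
\]
A nonempty set $T\in\F$ is a \emph{candidate} at time $m$ if $m\ge\ell(T)+t(|T|)$,
the space $V_m$ is clean, and $i\mapsto c_i^m$ is a bijection from $T$ onto
$V_m\cap Q_m$. The margin $t(r)$ is too small to exclude false candidates. However,
one additional sample tells us exactly which indices of a false candidate are right,
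and the number of wrong indices will decrease geometrically.

\begin{algo}\label{alg2}
Initialization: $\mathcal L=\F$. For $m=1,2,\dots$:
\begin{enumerate}
\item Take the sample $y_m$. If $y_1=0$, output $0$ and stop.
\item If $\mathcal L$ contains no candidate, go to the next $m$. Otherwise let $T$
be its first candidate, and let $z$ be the vector supported in $T$ with
$\sum_{i\in T}z_ic_i^m=y^m$.
\item \emph{Test} $T$ by taking the sample $w=\langle\chi_T,x\rangle$. If $w=y_1$,
output $z$ and stop.
\item If there is an $R\subset T$ with $w=\sum_{i\in R}z_i$, choose one, and delete
from $\mathcal L$ every $T'$ with $|T'|=|T|$ and $T'\cap T\ne R$.
\end{enumerate}
\end{algo}

In the next two lemmas $x\ne0$ is generic with support $S\in\F$, and $r=|S|$,
$t=t(r)$.

\begin{lemma}\label{tests}
A test stops the algorithm if and only if $T=S$, and the output is then $x$. Sets
tested before time $M$ have fewer than $r$ elements, and sets tested from time $M$
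on have $r$ elements. If $T\ne S$ is tested and $|T|=r$, then $R=S\cap T$ in step
(4). In particular $S$ is never deleted.
\end{lemma}

\begin{proof}
A candidate satisfies $|T|=\dim V_m\le r$, with equality exactly when $m\ge M$. By
genericity $w=y_1$ means $S\subset T$, hence $S=T$ and $z=x$. If $|T|=r$, then by
\eqref{afterM} there is a unique bijection $\sigma:T\to S$ with
$c^m_{\sigma(i)}=c_i^m$. It fixes the points of $S\cap T$, and $z_i=x_{\sigma(i)}$.
Thus $w=\sum_{i\in S\cap T}z_i$, and by genericity no other subset of $T$ has this
sum.
\end{proof}

Let $T_1,\dots,T_F$ be the tested sets of size $r$ other than $S$, in the order of
testing. They are distinct, since each is deleted by its own test. Put $J_0=S$,
$J_j=S\setminus T_j$ for $1\le j\le F$, and $J_j=\emptyset$ for $j>F$.

\begin{lemma}\label{contract}
For all $j\ge0$ we have $\E|J_{j+1}|\le2^{4-t}\,\E|J_j|$.
\end{lemma}

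\begin{proof}
We condition throughout on $(c_i)_{i\in S}$. This fixes the spaces $V_m$ and the
time $M$, which is almost surely finite. Let $\Hh$ be an event of positive
probability stating that $F\ge j$ and specifying $T_1,\dots,T_j$ and the times of
their tests. For $j=0$ it is the sure event.

Let $T$ be a possible value of $T_{j+1}$ on $\Hh$, and put $U=T\setminus S$ and
$k=|U|$. By Lemma \ref{tests}, $T\cap T_b=S\cap T_b$ for $b\le j$. Therefore
$S\setminus T\subset J_j$, and $U$ is disjoint from $T_1,\dots,T_j$. Let
$\mathcal A$ be the event that the strings indexed by $U$ agree in their first
$\lceil\ell(T)\rceil+t$ digits with those indexed by $S\setminus T$, in some order.
The set $T$ can be tested only on $\mathcal A$, and
\[
\Pr(\mathcal A)\le k!\,2^{-k(\ell(T)+t-1)} .
\]

We next bound the effect of conditioning on $\Hh$. Call a string \emph{idle} if its
prefix of length $r+1$ differs from $c_i^{r+1}$ for every $i\in S$. A string is idle
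with probability at least $1-r2^{-r}\ge1/2$. So the event $\mathcal I$ that all
strings indexed by $U$ are idle has probability at least $2^{-k}$.

Suppose that $\Hh$ occurs, and replace the strings indexed by $U$ by arbitrary idle
strings. Sets of size $r$ that meet $U$ are then never candidates, while the other
sets of size $r$ are candidates at the same times as before. None of $T_1,\dots,T_j$
meets $U$, and tests of smaller sets neither stop the algorithm nor delete sets of
size $r$. Since the first candidate is always chosen, induction on time shows that
$\Hh$ still occurs.

Let $\Hh'$ be the event that $\Hh$ occurs after every such replacement. It depends
only on the strings outside $U$, so it is independent of $\mathcal A$ and of
$\mathcal I$. We have shown that $\Hh\subset\Hh'$, and clearly
$\Hh'\cap\mathcal I\subset\Hh$. Hence
\[
\Pr(\Hh\cap\mathcal A)\le\Pr(\Hh')\Pr(\mathcal A)\le2^k\Pr(\Hh)\Pr(\mathcal A).
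\]
With $\delta=2^{2-t}$ this gives
$\Pr\{T_{j+1}=T\mid\Hh\}\le\delta^kk!\,2^{-k\ell(T)}$.

For nonempty $J\subset J_j$, sum this over the sets $T$ with $S\setminus T=J$, using
\eqref{kraft} with $R=S\setminus J$. The result is
$\Pr\{J_{j+1}=J\mid\Hh\}\le\delta^{|J|}$, which also holds for $J=\emptyset$.
Consequently
\[
\E\big[2^{|J_{j+1}|}\mid\Hh\big]\le\sum_{J\subset J_j}(2\delta)^{|J|}
=(1+2\delta)^{|J_j|}.
\]
By Jensen's inequality,
$\E[\,|J_{j+1}|\mid\Hh]\le|J_j|\log(1+2\delta)\le4\delta|J_j|$. It remains to
average over $\Hh$, noting that $J_{j+1}$ is empty when $F<j$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\ell$ be admissible. For every generic $x\ne0$ with support $S\in\F$, Algorithm
\ref{alg2} returns $x$, and
\[
\E\tau(x)\le\ell(S)+3\sqrt{\log|S|}+C .
\]
\end{theorem}

\begin{proof}
Put $m^*=\max\{M,\lceil\ell(S)\rceil+t\}$, and let $G$ be the number of tests of
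sets with fewer than $r$ elements. From time $m^*$ on, $S$ is a candidate in
$\mathcal L$, so a set of size $r$ is tested at each time. Thus the algorithm stops
by time $m^*+F$, and it makes $F+G+1$ tests. Hence
\[
\tau\le m^*+2F+G+1 .
\]

Since $\ell(S)\ge r$ and $t\ge C_0$, Lemma \ref{clean} gives
\[
\E m^*\le\lceil\ell(S)\rceil+t+\E(M-r-C_0)_+\le\ell(S)+\sqrt{\log r}+C .
\]
If a set with fewer than $r$ elements is tested at time $m$, then
$\dim V_m<p:=\min\{r,m-C_0\}$. The first $p$ of the vectors $c_i^m$, $i\in S$, are
then dependent. By Lemma \ref{clean} again, $\E G\le\sum_{m\ge1}C_1(4/5)^m=4C_1$.
Finally, Lemma \ref{contract} gives $\Pr\{F\ge j\}\le\E|J_j|\le r2^{-(t-4)j}$, so
that
\[
\E F\le\frac{\log r}{t-4}+2\le\sqrt{\log r}+2 .
\]
Adding the three estimates completes the proof.
\end{proof}

Applying Theorem \ref{main} to a minimizing $\ell$, and recalling Theorem
\ref{lower}, we get

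\begin{corollary}\label{everyprior}
Every $s$-sparse prior satisfies
\[
K(P)\le L(P)\le K(P)+3\sqrt{\log s}+C .
\]
\end{corollary}

\begin{remark}\text{}
\begin{enumerate}
\item[(i)] On a generic signal the decisions of Algorithm \ref{alg2} depend only on
the strings and the support. So the upper bound is attained by a deterministic
scheme that knows $P$ but not the law of the amplitudes.
\item[(ii)] Since $|S|\le\ell(S)$, concavity also gives
$L(P)\le K(P)+3\sqrt{\log(K(P)+1)}+C$. In particular $L(P)/K(P)\to1$ whenever
$K(P)\to\infty$.
\item[(iii)] Algorithm \ref{alg2} and the next algorithm search through $\F$. We do
not claim a running time polynomial in $n$ for them.
\end{enumerate}
\end{remark}

\subsection{Signals that are not generic}\label{th5}
If $X=\chi_S$ with $S$ uniform among the sets of size $s$, every sample takes at
most $s+1$ values, and $\log\binom ns/\log(s+1)$ samples are needed on average. Thus
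Corollary \ref{universal} does not extend to all signals with no cancellation. For
such signals the same random strings give an entropy bound. For nonempty $T\in\F$,
let $\theta_T$ be the first time $m\ge|T|+\log(1/P_T)$ at which the vectors $c_i^m$,
$i\in T$, are independent.

\begin{algo}\label{alg3}
For $m=1,2,\dots$:
\begin{enumerate}
\item Take the sample $y_m$. If $y_1=0$, output $0$ and stop.
\item For each $T$ such that $\theta_T=m$ and $y^m=\sum_{i\in T}z_ic_i^m$ for some
$z$ supported in $T$, take the sample $\langle\chi_T,x\rangle$. If it equals $y_1$,
output $z$ and stop.
\end{enumerate}
\end{algo}

\begin{theorem}\label{entropy}
If $X$ almost surely has no cancellation, Algorithm \ref{alg3} returns $X$, and
\[
\E\tau(X)\le H(P)+\E|\supp X|+4 .
\]
For an $s$-sparse prior this is at most $s\log(en/s)+s+4$.
\end{theorem}

\begin{proof}
Fix $x\ne0$ with no cancellation and with support $S\in\F$. The test of $T$ in step
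(2) succeeds exactly when $S\subset T$, and then $z=x$ by independence. Hence the
algorithm stops by time $\theta_S$. As in the proof of Theorem \ref{prefix}, the
vectors $c_i^m$, $i\in S$, are dependent with probability at most $2^{|S|-m}$. With
$u=|S|+\log(1/P_S)$ we thus have $\Pr\{\theta_S>m\}\le2^{u-m}$ for all $m\ge0$, and
\eqref{tail} gives $\E\theta_S\le u+2$.

If $S\not\subset T$, choose $i\in S\setminus T$ and condition on all strings except
$c_i$. This fixes $m=\theta_T$. For $T$ to be tested, $c_i^m$ must lie in a fixed
translate of $\operatorname{span}\{c_j^m:j\in T\}$. That translate meets the
hyperplane $b_1=1$ in dimension $|T|-1$, so the probability is at most
$2^{|T|-m}\le P_T$. The expected number of failed tests is therefore at most $1$,
and $\E\tau(x)\le u+4$. Now average over $x$. The last assertion follows from
$|\F|\le(en/s)^s$.
\end{proof}

\section{Examples}\label{EX}

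In this section we evaluate the cost for some simple priors, and then show that the
term $\sqrt{\log s}$ in Corollary \ref{everyprior} is needed.

\subsection{Uniform priors}

\begin{example}
Let $P$ be uniform on all sets of size $s$. Inequality \eqref{kraft} with
$R=\emptyset$ and $k=s$ gives, by convexity,
$K(P)\ge\frac1s\log\big(s!\binom ns\big)\ge\log(n/e)$. Hence
\[
\max\{s,\log(n/e)\}\le L(P)\le\max\{s,\log n\}+C\qquad(1\le s\le n).
\]
So Corollary \ref{universal} is optimal up to the additive constant.
\end{example}

\begin{example}
Let $P$ be uniform on $N$ disjoint sets of size $s$. For $R\ne\emptyset$ the sum in
\eqref{kraft} has at most one term, and that term is at most $k!\,2^{-ks}\le1$. Thus
$K(P)=\max\{s,\frac1s\log(s!N)\}$. Let $P'$ be uniform on $N$ sets of size $s$ that
share $s-1$ indices. Taking these indices for $R$, we find $K(P')\ge\log N$. The two
priors have the same sparsity and entropy, yet $L(P')/L(P)\ge s-o(1)$ as
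$N\to\infty$.
\end{example}

\subsection{A prior with large redundancy}
The support will consist of $D$ levels, and the positions permitted at each level
will be a random function of the lower levels. Every level will then delay any
scheme by one sample.

Let $D$ be large, and put
\[
r_d=8^{D(D+1-d)},\quad f_d=4^{-D}r_d/8\quad(1\le d\le D),\qquad
r=\sum_dr_d,\quad N=2^r,\quad\eta=2^{-D}.
\]
Note that $r\le2^{3D^2+1}$, $1/f_d\le8\eta$ and $r^2/N\le\eta$. Let $\Sigma$ be a
set with $4^DN$ elements, and identify $\Omega$ with $\{1,\dots,D\}\times\Sigma$. We
use the following terms.
\begin{enumerate}
\item $I_1,\dots,I_D$ are disjoint sets of \emph{tokens}, with $|I_d|=r_d$. A
\emph{configuration} $\xi$ assigns a position $\xi_v\in\Sigma$ to each token $v$.
Its restriction to $I_d$ is $\xi_{(d)}$. The set of entries of a tuple $\alpha$ is
written $[\alpha]$.

\item A \emph{rule} $B$ assigns an $N$-element subset of $\Sigma$ to each sequence
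of fewer than $D$ subsets of $\Sigma$. We write
$B_d(\xi)=B([\xi_{(1)}],\dots,[\xi_{(d-1)}])$. A configuration is \emph{proper} if,
for each $d$, the entries of $\xi_{(d)}$ are distinct elements of $B_d(\xi)$.

\item A pair $\alpha,\alpha'\in\Sigma^{I_d}$ is \emph{$h$-separated} if the sets
$\{\alpha_v,\alpha'_v\}$, $v\in I_d$, are pairwise disjoint and at least $h$ of them
have two elements. A \emph{mixture} of the pair is a tuple $\beta$ with
$\beta_v\in\{\alpha_v,\alpha_v'\}$ for all $v$.

\item For $W\subset\Sigma$ and $\alpha,\alpha'\in\Sigma^{I_d}$, we put
$g_d(W,\alpha,\alpha')=4^{Dr_d}$ if $[\alpha]\subset W$ and
$\alpha'_v\in W\setminus\{\alpha_v\}$ for at least $f_d$ tokens $v$. Otherwise
$g_d(W,\alpha,\alpha')=0$.
\end{enumerate}

\begin{lemma}\label{rule}
For large $D$ there is a rule $B$ with the following property. For every $d<D$, all
$\xi_{(1)},\dots,\xi_{(d-1)}$, every $(f_d/4)$-separated pair in $\Sigma^{I_d}$, and
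every $(r_{d+1}/2)$-separated pair $\alpha,\alpha'\in\Sigma^{I_{d+1}}$, the average
of
\[
g_{d+1}\big(B([\xi_{(1)}],\dots,[\xi_{(d-1)}],[\beta]),\alpha,\alpha'\big)
\]
over the mixtures $\beta$ of the first pair is at least $1-18\eta$.
\end{lemma}

\begin{proof}
Choose the values of $B$ independently and uniformly. A uniform $N$-element set $W$
contains $[\alpha]$ with probability at least $4^{-Dr_{d+1}}(1-r^2/N)$. Given this,
the number of $v$ with $\alpha_v'\in W\setminus\{\alpha_v\}$ is hypergeometric. Its
mean is at least $2f_{d+1}$ and its variance is at most its mean. By Chebyshev's
inequality,
\[
\E\,g_{d+1}(W,\alpha,\alpha')\ge(1-r^2/N)(1-2/f_{d+1})\ge1-17\eta .
\]
There are at least $2^{f_d/4}$ mixtures $\beta$, and their sets $[\beta]$ are
distinct. We are therefore averaging independent variables with values in
$[0,4^{Dr_{d+1}}]$. Since $f_d/4=2^{D-5}r_{d+1}$ and $r_{d+1}\ge8^D$, Hoeffding's
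inequality bounds the probability that the average is below $1-18\eta$ by
\[
\exp\big(-2\eta^2\,2^{f_d/4}\,16^{-Dr_{d+1}}\big)\le\exp\big(-2^{8^D}\big).
\]
The number of conditions is at most $D|\Sigma|^{2r}=\exp(2^{O(D^2)})$, so some rule
satisfies all of them.
\end{proof}

Fix such a rule. Fix also a deterministic scheme and amplitudes $u_v$, one for each
token. A configuration defines the signal
\[
x^\xi=\sum_d\sum_{v\in I_d}u_v\,\chi_{\{(d,\xi_v)\}} .
\]
We run the scheme on all these signals, proper or not, and continue with zero
sampling vectors if it stops or is undefined. If $a_1,a_2,\dots$ are the vectors
used on $x^\xi$, the \emph{$m$-record} of $\xi$ is the array of bits $a_j(d,\xi_v)$,
where $j\le m$, $d\le D$ and $v\in I_d$. It determines the first $m$ samples, and
hence $a_1,\dots,a_{m+1}$. It follows that the configurations with the same
$m$-record as $\xi$ form the product of the \emph{cells}
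\[
Z_v^m=\{\sigma\in\Sigma:a_j(d,\sigma)=a_j(d,\xi_v)\text{ for all }j\le m\},
\qquad v\in I_d .
\]
If the positions of all tokens other than $v$ are fixed, the $m$ bits of $v$
determine the record. So, as $\xi_v$ varies,
\begin{equation}\label{cells}
\text{the cells $Z_v^m$ partition $\Sigma$ into at most $2^m$ classes.}
\end{equation}

Let $\mu_d$ be the following law on configurations. Successively for $e=1,\dots,d$,
the tokens of $I_e$ are placed independently and uniformly in $B_e(\xi)$. All
remaining tokens are placed independently and uniformly in $\Sigma$. Then
\begin{equation}\label{density}
\mu_{d+1}(\xi)=4^{Dr_{d+1}}\,
\mathbf 1\big\{[\xi_{(d+1)}]\subset B_{d+1}(\xi)\big\}\,\mu_d(\xi).
\end{equation}
Under $\mu_D$ each proper configuration has mass $N^{-r}$, and together they have
mass at least $1-\eta$.

\begin{lemma}\label{delay}
For large $D$, at least two thirds of the proper configurations share their
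$(r+D-4)$-record with another proper configuration.
\end{lemma}

\begin{proof}
Put $m_d=r+d-4$. Call level $d$ \emph{open} if $|Z_v^{m_d}\cap B_d(\xi)|\ge2$ for at
least $f_d$ tokens $v\in I_d$, and let $p_d$ be the $\mu_d$-probability of this
event. Under $\mu_1$ the tokens are independent. By \eqref{cells}, a token of $I_1$
has $|Z_v^{m_1}\cap B_1|=1$ with probability at most $2^{m_1}/N=1/8$. Since
$f_1\le r_1/2$, Markov's inequality gives $p_1\ge3/4$. We shall show that
$p_{d+1}\ge p_d-O(\eta)$.

Write $m=m_d$ and draw $\xi$ from $\mu_d$. Given $\xi$, draw independent uniform
points
\[
\xi'_v\in Z_v^m\cap B_d(\xi)\quad(v\in I_d),\qquad
\xi_v'\in Z_v^{m+1}\quad(v\in I_{d+1}).
\]

\emph{Step 1: the pair at level $d$.} Given the lower levels and the $m$-record, the
tokens of $I_d$ are independent and uniform on the sets $Z_v^m\cap B_d(\xi)$. Hence
replacing $\xi_v$ by $\xi_v'$ on any fixed subset of $I_d$ preserves the law
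$\mu_d$. For distinct $v,v'\in I_d$, the sets $\{\xi_v,\xi_v'\}$ and
$\{\xi_{v'},\xi_{v'}'\}$ therefore meet with probability at most $4/N$. Given a
configuration in which level $d$ is open, the number of $v\in I_d$ with
$\xi_v'\ne\xi_v$ is a sum of independent indicators with mean at least $f_d/2$. By
Chebyshev's inequality it is below $f_d/4$ with probability at most $8/f_d$. Thus
\begin{equation}\label{sep}
\Pr\big\{\xi_{(d)},\xi'_{(d)}\text{ are $(f_d/4)$-separated}\big\}\ge p_d-O(\eta).
\end{equation}
This step is valid for $d=D$ as well.

\emph{Step 2: the pair at level $d+1$.} Under $\mu_d$, a token $v\in I_{d+1}$ is
uniform on $\Sigma$ and independent of all the others. By \eqref{cells},
\[
\Pr\{\xi_v'=\xi_v\}=\E\,|Z_v^{m+1}|^{-1}\le2^{m+1}/|\Sigma|\le\eta .
\]
As in Step 1, now using the $(m+1)$-record, the sets $\{\xi_v,\xi'_v\}$ of two given
tokens meet with probability at most $4/|\Sigma|$. By Markov's inequality and a
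union bound, $\xi_{(d+1)},\xi'_{(d+1)}$ are $(r_{d+1}/2)$-separated with probability
$1-O(\eta)$.

\emph{Step 3: change of measure.} Put
$g=g_{d+1}(B_{d+1}(\xi),\xi_{(d+1)},\xi'_{(d+1)})$. If $g>0$, then level $d+1$ is
open and $g$ equals the density in \eqref{density}. Hence $p_{d+1}\ge\E g$.

The $m$-record determines $a_{m+1}$, so $Z_v^{m+1}$ is a function of the $m$-record
and $\xi_v$. Therefore, given the $m$-record and the levels below $d$, the pair at
level $d+1$ is independent of the pair at level $d$. The latter consists of two
independent draws from a product measure. So $\E g$ does not change if $\xi_{(d)}$
is replaced by a uniform mixture of $\xi_{(d)}$ and $\xi'_{(d)}$. Since $g\ge0$,
Lemma \ref{rule} and Steps 1 and 2 give
\[
p_{d+1}\ge\E g\ge(1-18\eta)\big(p_d-O(\eta)\big)\ge p_d-O(\eta).
\]

We conclude that $p_D\ge3/4-O(D\eta)$. Now use \eqref{sep} with $d=D$. With
probability at least $3/4-O(D\eta)$, the configuration $\xi$ is proper, and
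replacing $\xi_{(D)}$ by $\xi'_{(D)}$ gives a different proper configuration with
the same $m_D$-record. For large $D$ this probability exceeds $2/3$.
\end{proof}

\begin{theorem}\label{sharp}
For every sufficiently large $s$ there are an $n$ and an $s$-sparse prior $P$ such
that
\[
L(P)\ge K(P)+\tfrac13\sqrt{\log s}.
\]
\end{theorem}

\begin{proof}
Take the largest $D$ with $2^{3D^2+1}\le s$, so that $r\le s$. Let $\xi$ be uniform
among the proper configurations, and let $P$ be the law of the set
$\{(d,\xi_v):d\le D,\ v\in I_d\}$.

We first bound $K(P)$. Let $R$ be contained in a member of $\F$, with $r_d-k_d$
elements at level $d$, and put $k=\sum_dk_d$. Completing $R$ level by level, we see
that it lies in at most $\prod_d\binom N{k_d}$ members of $\F$. By the multinomial
theorem $k!\prod_d\binom N{k_d}\le(DN)^k$. So the constant function $\log(DN)$ is
admissible, and $K(P)\le r+\log D$.

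If the amplitudes $u_v$ are independent, uniform on $[0,1]$, and independent of
$\xi$, then $x^\xi$ follows the reference model for $P$. Take any scheme that is
almost surely correct in this model. For almost all values of the amplitudes and of
its random choices, the signals $x^\xi$ with $\xi$ proper are distinct and are all
returned correctly. Fix such values. If $\xi$ is proper and $\tau(x^\xi)\le m$, then
no other proper configuration has the same $m$-record. By Lemma \ref{delay},
$\tau\ge r+D-3$ with probability at least $2/3$. Moreover, there are at most
$2^{r(r-1)}$ records at time $r-1$ and at least $N^r/2$ proper configurations, so
$\tau<r$ has probability at most $2^{1-r}$. Hence
\[
\E\tau\ge r(1-2^{1-r})+\tfrac23(D-3)\ge r+\tfrac23D-3 .
\]
It follows that
\[
L(P)-K(P)\ge\tfrac23D-\log D-3=\Big(\frac2{3\sqrt3}-o(1)\Big)\sqrt{\log s},
\]
and $2/(3\sqrt3)>1/3$.
\end{proof}

\section{Conclusion}
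For generic amplitudes, $\max\{s,\log n\}+O(1)$ binary samples determine an
$s$-sparse vector on average, and the uniform prior shows that this is optimal. For
any prior, the inequalities \eqref{kraft} give the optimal expected cost up to a
redundancy whose worst case is of order exactly $\sqrt{\log s}$. Its leading
constant is only known to lie between $1/3$ and $3$. All our results concern exact
samples. Integer relations are sensitive to perturbations, and we do not know how
much of the gain survives at a given level of noise.

\end{document}
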